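# On Counting Newton Steps in Homotopy Methods for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd introduced a metric on the parameters of a primal-dual interior-point method for linear programming and used it to bound the number of Newton steps needed to pass from one parameter vector to another. We give a short and complete proof of this bound for feasible and infeasible methods. Suppose the target vector is restricted so that each component is at least $\theta$ times their root mean square; $\theta=1$ corresponds to following central paths. Then, from a good approximation to the initial solution, a distance $d$ can be covered in at most $7d/\theta+1$ steps. The proof rests on one comparison of norms along a path and one identity for the Newton error, scaled at the solution being sought. We also obtain Todd's formula for the metric from Pythagoras' theorem, without solving the linearized equations.

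**Key words:** linear programming, interior-point algorithms, homotopy methods, Newton's method, Riemannian metrics

## 1 Introduction

The subject of this paper is the cost of tracking the solution of a linear programming problem as its right-hand side, cost vector, and complementarity targets are varied. Todd [11] showed that this cost is bounded in terms of a Riemannian distance between the initial and final parameter vectors, provided the targets stay well centered. Our aim is to prove his result as simply as possible.

The result has three parts, and we prove each under the number it has in [11]. Theorem 3.1 converts a hypothesis about one Newton step into a bound on the number of steps. Theorem 4.1 expresses the metric in terms of changes in the parameters. Theorem 6.1 verifies the hypothesis for linear programming. The first is a subdivision argument, which we repeat essentially unchanged. The simplifications are in the other two.

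In [11], Theorem 4.1 is reached by solving the linearized equations with three auxiliary matrices, expanding a quadratic form, and changing variables. We observe instead that the two vectors in the formula come from the scaled primal and dual displacements by exchanging their components in a subspace. Such an exchange preserves the sum of the squared norms.

The proof of Theorem 6.1 is only outlined in [11]. It calls for a Taylor estimate for the gradient of the logarithmic barrier, an error identity scaled at the current iterate, and repeated conversions among norms attached to different points. We scale at the *exact solution being sought*. The errors before and after the Newton step then appear in one polynomial identity, in the norm in which the conclusion is wanted. No barrier function is needed, and the norm is changed only once. Central-path-following and target-following methods are handled together, and the constant $.04\theta$ of [11] improves to $\theta/7$.

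Section 2 sets up the equations and the scaling, and Section 3 defines the metrics and counts the steps. Section 4 computes the local norm in parameter space. Section 5 lists special cases and shows by an example that the factor $\theta$ cannot be avoided for this metric. Section 6 contains the analysis of a Newton step.

Several of our tools are old. The scaling and the orthogonality of primal and dual displacements are those of Kojima, Mizuno, and Yoshise [2] and Monteiro and Adler [4], and of the target-following work of Mizuno [3] and Jansen, Roos, Terlaky, and Vial [1]. Those analyses control the complementarity residual of a feasible point, rather than its distance from the exact solution. Using orthogonality to compare the new iterate with the exact solution is the idea behind Lemma 6.2 of [11]. Our bound on the Newton error has the form of the classical convergence-ball estimates of Rheinboldt [8] and Traub and Woźniakowski [12]. Renegar and Shub [7] and Potra [6] derive path-following bounds from general theorems on Newton's method. Nesterov and Todd [5] relate short steps to Riemannian length for the Hessian metric of a self-concordant barrier, and our Lemma 6.1 is an elementary analogue of the norm comparisons used there. We invoke none of these results, and we know of no earlier complete proof of Theorem 6.1.

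Products, quotients, powers, and inequalities of vectors are taken componentwise. We write $x^{(j)}$ for the $j$th component of $x$, $e$ for the vector of ones, and $W$ for the diagonal matrix with diagonal $w$. An unsubscripted norm is Euclidean, and $\|(p,q)\|^2=\|p\|^2+\|q\|^2$.

## 2 Homotopy methods for linear programming

A homotopy method works with a continuously differentiable system $F(z,\lambda)=0$. For each $\lambda$ in a parameter set $\Lambda$, the system has a unique solution $z(\lambda)$ in a solution set $Z$, and the Jacobian $F_z$ is nonsingular there. The method moves $\lambda$ along a path in $\Lambda$ and follows $z(\lambda)$ by Newton steps.

For linear programming, fix $A\in\Re^{m\times n}$ of full row rank. Let $z=(x,y,s)$ range over $Z:=\Re^n_{++}\times\Re^m\times\Re^n_{++}$, let $\lambda=(b,c,v)$, and take the system to be

$$
Ax=b,\qquad A^\top y+s=c,\qquad xs=v^2. \tag{2.1}
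$$

We allow only parameters with $b\in A(\Re^n_{++})$, $c\in A^\top(\Re^m)+\Re^n_{++}$, and $v>0$. It is standard that (2.1) then has exactly one solution in $Z$ (see, e.g., [9]). This fact, which serves only to define $z(\lambda)$, is the one result we take from the literature.

With each $z\in Z$ we associate

$$
v:=(xs)^{1/2},\qquad w:=(x/s)^{1/2},\qquad \mu:=s^\top x/n=\|v\|^2/n,
$$

so that $x=wv$ and $s=v/w$. The *scaled components at $z$* of a displacement $\dot z=(\dot x,\dot y,\dot s)$ are

$$
p:=\dot x/w,\qquad q:=w\dot s.
$$

They satisfy $s\dot x+x\dot s=v(p+q)$. Also, since $p^\top q=\dot x^\top\dot s$,

$$
A\dot x=0\ \text{ and }\ A^\top\dot y+\dot s=0\quad\text{imply}\quad \|p+q\|=\|(p,q)\|. \tag{2.2}
$$

In particular, a null vector of $F_z$ has $p+q=0$, hence $p=q=0$, and then $\dot y=0$ because $A$ has full row rank. Thus the Newton step is defined at every point of $Z$, and $z(\lambda)$ is smooth.

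For $\theta\in(0,1]$, let

$$
Z_\theta:=\{z\in Z: v\ge\theta\mu^{1/2}e\},
$$

and let $\Lambda_\theta$ be the set of allowed parameters with $v\ge\theta n^{-1/2}\|v\|e$. Then $z(\Lambda_\theta)=Z_\theta$.

We regard a method with fewer parameters as moving in a subset $\Lambda$ of the allowed triples. Feasible methods hold $b$ and $c$ fixed. Central-path-following methods, feasible or not, take $v=\mu^{1/2}e$, so that $\Lambda\subseteq\Lambda_1$.

## 3 Metrics and step counts

Todd's local norm at $z\in Z$ is

$$
\|\dot z\|_z:=\mu^{-1/2}\|(p,q)\|
=\left(\sum_{j=1}^n\left[\frac{s^{(j)}}{\mu x^{(j)}}(\dot x^{(j)})^2+\frac{x^{(j)}}{\mu s^{(j)}}(\dot s^{(j)})^2\right]\right)^{1/2}. \tag{3.1}
$$

(It ignores $\dot y$, so strictly it is a seminorm.) Since $\dot x/x=p/v$ and $\dot s/s=q/v$, we have

$$
\frac{|\dot x^{(j)}|}{x^{(j)}}\le\frac{\|\dot z\|_z}{\theta},\qquad
\frac{|\dot s^{(j)}|}{s^{(j)}}\le\frac{\|\dot z\|_z}{\theta}
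\qquad\text{for all } z\in Z_\theta \text{ and all } j. \tag{3.2}
$$

Following the choice made for linear programming in [11], we say that $z\in Z$ is an *$\eta$-approximation* to $\bar z$ if $\|z-\bar z\|_{\bar z}\le\eta$.

A piecewise smooth path $\zeta:[0,1]\to Z$ has length $\int_0^1\|\dot\zeta(t)\|_{\zeta(t)}\,dt$. We let $d'_Z(\bar z,\bar z_+)$ be the infimum of the lengths of such paths from $\bar z$ to $\bar z_+$ within $z(\Lambda)$.

The local norm in parameter space is defined by

$$
\|\dot\lambda\|_\lambda:=\|\dot z\|_z,\qquad\text{where } z=z(\lambda)\ \text{ and }\ F_z\dot z+F_\lambda\dot\lambda=0. \tag{3.3}
$$

By the chain rule, a path in $\Lambda$ has the same length as its image in $Z$. The infimum of the lengths of piecewise smooth paths in $\Lambda$ from $\lambda_0$ to $\lambda_1$ is written $d_\Lambda(\lambda_0,\lambda_1)$.

The property required of a single step is the following, with constants $\epsilon>0$ and $\eta\ge0$.

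**Hypothesis 3.1** *Whenever $\lambda,\lambda_+\in\Lambda$ satisfy $d'_Z(z(\lambda),z(\lambda_+))\le\epsilon$, the Newton step for $F(\cdot,\lambda_+)=0$ is defined at every $\eta$-approximation to $z(\lambda)$ and takes it to an $\eta$-approximation to $z(\lambda_+)$.*

**Theorem 3.1** *Assume Hypothesis 3.1, and let $d:=d_\Lambda(\lambda_0,\lambda_1)$ be finite. Then there is a path-following method that turns any $\eta$-approximation to $z(\lambda_0)$ into an $\eta$-approximation to $z(\lambda_1)$ in $\lfloor d/\epsilon\rfloor+1$ Newton steps.*

**Proof.** Let $k:=\lfloor d/\epsilon\rfloor+1$. As $k\epsilon>d$, some path in $\Lambda$ from $\lambda_0$ to $\lambda_1$ has length at most $k\epsilon$. Cut it into $k$ arcs of length at most $\epsilon$. The image of each arc lies in $z(\Lambda)$ and has the same length, so the hypothesis carries an $\eta$-approximation from one end of the arc to the other in a single step. $\square$

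This is the $O(d)$ bound of [11] with the rounding made explicit. The proof does not use the form of $F$, of the local norm, or of the notion of approximation, so it also covers the abstract setting of that paper.

## 4 The local norm in parameter space

Let $z=z(b,c,v)$ and $B:=AW$. In scaled components, the linear equations in (3.3) read

$$
Bp=\dot b,\qquad B^\top\dot y+q=W\dot c,\qquad p+q=2\dot v.
$$

Let $\Pi:=B^\top(BB^\top)^{-1}B$ be the orthogonal projection onto the range of $B^\top$. The first equation determines $\Pi p$ and the second determines $(I-\Pi)q$. Their sum is

$$
u:=\Pi p+(I-\Pi)q=B^\top(BB^\top)^{-1}\dot b+(I-\Pi)W\dot c. \tag{4.1}
$$

The third equation gives $2\dot v-u=(I-\Pi)p+\Pi q$. By Pythagoras' theorem,

$$
\|u\|^2+\|2\dot v-u\|^2=\|\Pi p\|^2+\|(I-\Pi)q\|^2+\|(I-\Pi)p\|^2+\|\Pi q\|^2=\|(p,q)\|^2.
$$

Dividing by $\mu=\|v\|^2/n$ yields

**Theorem 4.1** *At every allowed parameter vector $(b,c,v)$,*

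$$
\|(\dot b,\dot c,\dot v)\|_{(b,c,v)}=\frac{n^{1/2}}{\|v\|}\left(\|2\dot v-u\|^2+\|u\|^2\right)^{1/2}, \tag{4.2}
$$

*where $u$ is the last expression in (4.1), evaluated at $z(b,c,v)$.* $\square$

In the notation of [11], $W$ is $H^{-1/2}$ and $u$ is $\dot q$.

## 5 Special cases and an example

For feasible methods $u=0$, and (4.2) becomes $2n^{1/2}\|\dot v\|/\|v\|$. If also $v=\mu^{1/2}e$, it becomes $n^{1/2}|\dot\mu|/\mu$. The distance from $\mu_0$ to $\mu_1$ along the central path is therefore $n^{1/2}|\ln(\mu_0/\mu_1)|$, as found in [11].

For target-following methods, the constant $\epsilon$ given in [11] is proportional to $\theta$. The next example shows that this cannot be improved in general.

**Example 5.1** Let $n\ge2$, $A=I$, and $\Lambda=\Lambda_\theta$, so that $x=b$ and $s=v^2/b$. Take $v=(\tau,1,\dots,1)^\top$, with $\tau\in(0,1]$ chosen by continuity to make $\tau=\theta\mu^{1/2}$. Increase $b^{(1)}$ from 1 to 2, keeping all other parameters fixed.

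Along this path $p^{(1)}=-q^{(1)}=\tau\dot b^{(1)}/b^{(1)}$, and the other scaled components vanish. Its length is therefore $\sqrt2\,\theta\ln2<\theta$.

Now take a Newton step for the final parameters from the exact initial solution. The step satisfies $\dot x^{(1)}=x^{(1)}=1$ and $s\dot x+x\dot s=0$, so $s^{(1)}+\dot s^{(1)}=0$ and the new point is not in $Z$. Hence Hypothesis 3.1 fails for every $\epsilon\ge\theta$, whatever the value of $\eta$.

## 6 Verification of the hypothesis

We first bound the growth of the error when the solution moves, and then its decrease under a Newton step.

**Lemma 6.1** *If $\bar z$ and $\bar z_+$ are joined by a piecewise smooth path $\zeta$ in $Z_\theta$ of length $\ell$, then for every $z$,*

$$
\|z-\bar z_+\|_{\bar z_+}\le\exp(2\ell/\theta)\,\big(\|z-\bar z\|_{\bar z}+\ell\big).
$$

**Proof.** Put $K:=\exp(\ell/\theta)$. Integrating (3.2) shows that, between any two points of the path, each $x^{(j)}$ and each $s^{(j)}$ changes by a factor of at most $K$. Then $\mu$ changes by a factor of at most $K^2$, and each weight in (3.1) by a factor of at most $K^4$. Thus $\|\cdot\|_{\bar z_+}\le K^2\|\cdot\|_{\zeta(t)}$ for all $t$. Now apply the triangle inequality to

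$$
z-\bar z_+=(z-\bar z)-\int_0^1\dot\zeta(t)\,dt. \qquad\square
$$

**Lemma 6.2** *Let $\bar z=z(\lambda)\in Z_\theta$, and let $z\in Z$ satisfy $r:=\|z-\bar z\|_{\bar z}<\theta$. If the Newton step for $F(\cdot,\lambda)=0$ takes $z$ to $z_+$, then*

$$
r_+:=\|z_+-\bar z\|_{\bar z}\le\frac{r^2}{2(\theta-r)}.
$$

**Proof.** Let $v$, $w$, and $\mu$ be those of $\bar z$. Let $(p,q)$ and $(p_+,q_+)$ be the scaled components at $\bar z$ of $z-\bar z$ and $z_+-\bar z$. Thus $x=w(v+p)$ and $s=(v+q)/w$, and likewise for $x_+$ and $s_+$.

The Newton equations are

$$
Ax_+=b,\qquad A^\top y_++s_+=c,\qquad sx_++xs_+-xs=v^2.
$$

The first two also hold at $\bar z$, so (2.2) gives $\|p_++q_+\|=\|(p_+,q_+)\|=\mu^{1/2}r_+$. The third is

$$
(v+q)(v+p_+)+(v+p)(v+q_+)-(v+p)(v+q)=v^2,
$$

which reduces to

$$
v(p_++q_+)=pq-(qp_++pq_+). \tag{6.1}
$$

Since $v\ge\theta\mu^{1/2}e$, the left-hand side has norm at least $\theta\mu r_+$. On the right,

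$$
\|pq\|\le\|p\|\,\|q\|\le\tfrac12\|(p,q)\|^2=\tfrac12\mu r^2,
$$

and the Cauchy–Schwarz inequality in each component gives

$$
\|qp_++pq_+\|\le\|(p,q)\|\,\|(p_+,q_+)\|=\mu rr_+.
$$

Hence $\theta r_+\le r^2/2+rr_+$, which is the assertion. $\square$

The lemma does not require $z$ to satisfy any linear constraint. This is why infeasible methods need no separate treatment.

**Theorem 6.1** *Let $\theta\in(0,1]$ and $\Lambda\subseteq\Lambda_\theta$. Then Hypothesis 3.1 holds whenever $0<\epsilon=\eta\le\theta/7$.*

**Proof.** Let $z$ be an $\eta$-approximation to $\bar z=z(\lambda)$, and let $\bar z_+=z(\lambda_+)$ satisfy $d'_Z(\bar z,\bar z_+)\le\eta$. Apply Lemma 6.1 to paths in $z(\Lambda)\subseteq Z_\theta$ whose lengths tend to this distance. Since $\exp(2/7)\le(1-2/7)^{-1}=7/5$, we get

$$
r:=\|z-\bar z_+\|_{\bar z_+}\le\tfrac75\cdot2\eta\le\tfrac25\theta.
$$

The Newton step from $z$ is defined, by Section 2, and Lemma 6.2 applied at $\bar z_+$ gives

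$$
\|z_+-\bar z_+\|_{\bar z_+}\le\frac{r^2}{2(\theta-r)}\le\frac r3\le\frac{14}{15}\,\eta.
$$

This is less than $\theta$, so (3.2) at $\bar z_+$ shows that $x_+$ and $s_+$ are positive. Thus $z_+$ is an $\eta$-approximation to $\bar z_+$. $\square$

The choice $\theta=1$ and $\epsilon=\eta=.04$ is Theorem 6.1 of [11], and $\epsilon=\eta=.04\theta$ is the extension to target-following methods stated at the end of that paper. With $\epsilon=\eta=\theta/7$, Theorem 3.1 shows that for $\Lambda\subseteq\Lambda_\theta$, at most

$$
\frac7\theta\,d_\Lambda(\lambda_0,\lambda_1)+1
$$

Newton steps lead from an $\eta$-approximation to $z(\lambda_0)$ to an $\eta$-approximation to $z(\lambda_1)$. By Example 5.1, our value of $\epsilon$ is within a factor of 7 of the best possible.

Finally, Todd suggests that target-following methods may be better served by the nonsmooth norm in which $\mu$ is replaced in (3.1) by $\min_j x^{(j)}s^{(j)}$. For feasible methods this corresponds to the proximity measures of [1, 3]. Our proof of Theorem 6.1 used only two properties of $\mu$: that $v\ge\theta\mu^{1/2}e$, and that $\mu$ changes by a factor of at most $K^2$ when every product $x^{(j)}s^{(j)}$ does. The minimum has both properties on all of $Z$, with $\theta=1$. So if lengths and approximations are both measured in that norm, the same proof gives Hypothesis 3.1 with $\epsilon=\eta=1/7$, for feasible and infeasible methods and with no centrality restriction on the targets. Either choice of norm therefore gives a bound for the short-step methods surveyed in [9, 10] that follow (2.1) by full Newton steps along arcs of length at most $\epsilon$.
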